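# Testing Log-Linear Models in Large Sparse Tables by Feedback Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a randomized test of a log-linear model against any larger one, under Poisson or multinomial sampling. Its level is at most $\alpha$ for every table size, every sample size and every null distribution, including those on the boundary of the model. It requires one extended maximum likelihood estimate, least squares and simulation, but no Markov basis.

For hierarchical models on a fixed number of variables, with cell means of comparable size, the test asymptotically attains the classical noncentral $\chi^2$ power against local alternatives once the sample size $N$ satisfies $N\gg d_0\log^3 d_0$ and $N\gg d_1/\sqrt{d_1-d_0}$. Here $d_0<d_1$ are the dimensions of the two models. For goodness of fit, when all numbers of levels grow, the test is asymptotically minimax over such alternatives, with the exact constant. Under conditions on the least squares projection, the power formula also holds on faces of the marginal cone, with adjusted degrees of freedom. In contrast, the adjusted $\chi^2$ test with $d$ estimable parameters can reject a true model with probability tending to one throughout the range $d\log d\ll N\ll d^2$.

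## 1 Introduction

Log-linear models are often fitted to tables that have far more cells than observations, and a number of parameters not much smaller than the sample size. Rinaldo (2006) shows how to compute the extended maximum likelihood estimate (MLE) for such tables and how to identify the estimable cells. The purpose of these computations is inference. Section 6 of that paper proposes to refer the usual statistics to a $\chi^2$ distribution whose degrees of freedom count only estimable cells and parameters. It also raises the question of whether, and in what sense, exact tests can be optimal.

Both routes meet difficulties when the parameters are numerous. The $\chi^2$ approximation ignores many small biases, whose sum can dominate the statistic. Conditional tests avoid these biases, but they require sampling from a fiber whose structure can be arbitrarily complicated. We show that a guaranteed level and the classical power can be obtained together without visiting the fiber. Our results are as follows.

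1. For every pair of nested log-linear models, our test has level $\alpha$ in finite samples, with no condition on the true parameter (Theorem 3.6).
2. Suppose that the fitted log-means have polylogarithmically small standard errors and that the least squares projection is bounded in the supremum norm. Under a Lindeberg-type condition, the power against local alternatives is then asymptotically the noncentral $\chi^2$ power with adjusted degrees of freedom (Theorem 4.1). The degrees of freedom may be fixed or growing.
3. For hierarchical models on a fixed number of variables with comparable cell means, the conditions for goodness of fit reduce to $N\gg d_0\log^3d_0$ and $N\gg\sqrt{\text{number of cells}}$. When all numbers of levels grow, no test has asymptotically larger minimum power over the alternatives considered (Theorem 5.2).

The method is to discard a small fraction of the observations, with probabilities that depend on the current estimate. The distribution of the remaining table depends on the true parameter only through the estimation error. If the estimate is updated from the remaining table alone, the error is a Markov chain whose transitions do not involve the parameter. We prove that this chain forgets its starting point in a logarithmic number of rounds. From then on, the thinned data have a known distribution, up to a negligible error in total variation.

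Our test is not a conditional test, and we do not decide whether conditional tests are optimal. It is randomized, and its constants were chosen for the proofs rather than for practice. It declines to reject when a preliminary check fails, and we make no claim about its power against distant alternatives.

This paper is organized as follows. Section 2 states the problem, reviews earlier work and shows how the adjusted $\chi^2$ test can fail. Section 3 describes the procedure and establishes its level. Section 4 computes its power, and Section 5 treats hierarchical models.

### 1.1 Notation

Let $\mathcal I$ be the set of cells. Operations on vectors are taken coordinate by coordinate. We consider log-linear subspaces $\mathcal M_0\subset\mathcal M_1\subseteq\mathbb R^{\mathcal I}$, where $\mathcal M_0$ contains the constants and is spanned by integer vectors. The closure of $\exp(\mathcal M_0)$ is denoted by $\overline M_0$. Two vectors *have the same margins* if their difference is orthogonal to $\mathcal M_0$.

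Given $\mathcal F\subseteq\mathcal I$, let $\mathcal M$ be the restriction of $\mathcal M_0$ to $\mathcal F$. For a positive vector $w$ on $\mathcal F$, put $(u,v)_w=\sum_iw_iu_iv_i$ and let $\Pi_w$ be the orthogonal projection onto $\mathcal M$ for this inner product. With $1_i$ the indicator of cell $i$, set $k_i=\Pi_w(1_i/w_i)$ and $H_{ij}=(k_i,k_j)_w$. Then

$$
(\Pi_wu)_i=\sum_jH_{ij}w_ju_j,\qquad \sum_jw_jH_{ij}^2=H_{ii}=\max\{u_i^2:u\in\mathcal M,\ \|u\|_w\le1\}. \tag{1}
$$

Define

$$
\sigma(w)^2=\max_iH_{ii},\qquad \Lambda(w)=\max_{\|u\|_\infty\le1}\|\Pi_wu\|_\infty\ \ge 1 .
$$

Thus $\sigma(w)$ is the largest nominal standard error of a fitted log-mean when the cell means are $w$. Let $\tau(w)$ be defined like $\sigma(w)$, with $\mathcal M_1$ in place of $\mathcal M_0$. Let $P_w$ be the projection onto the orthogonal complement $\mathcal V$ of $\mathcal M$ in the restriction of $\mathcal M_1$, and put $r=\dim\mathcal V$.

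Multiplying $w$ by a constant $c$ leaves $\Pi_w$, $P_w$ and $\Lambda$ unchanged, and divides $\sigma^2$ and $\tau^2$ by $c$. By (1), $\sigma$ and $\tau$ are nonincreasing in $w$.

We write $g(u)=\exp(u)-1-u$, so that $0\le g(u)\le u^2$ for $|u|\le1$. Finally, $a\ll b$ means $a/b\to0$.

## 2 Goodness of Fit and Adjusted Degrees of Freedom

### 2.1 The Testing Problem

The counts $n_i$ are independent Poisson variables with means $m_i\ge0$. Multinomial sampling is covered by the remarks after Theorems 3.6 and 4.1. We test $m\in\overline M_0$ against the model $\mathcal M_1$. Goodness of fit is the case $\mathcal M_1=\mathbb R^{\mathcal I}$.

We use one fact about extended maximum likelihood (Rinaldo, 2006, Theorems 2.4 and 2.6): *for each $y\ge0$, exactly one point of $\overline M_0$ has the same margins as $y$.* We call this point the *fit* of $y$. For an observed table it is the extended MLE. Its support $\mathcal F$ is the facial set of $y$, and its logarithm on $\mathcal F$ belongs to $\mathcal M$. The same fact applies to the model restricted to any set of cells.

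For goodness of fit, $r=|\mathcal F|-\dim\mathcal M$ is the adjusted number of degrees of freedom.

### 2.2 Literature Review

The adjustment is discussed further by Fienberg and Rinaldo (2012). Limit theorems for sparse tables go back to Morris (1975), for a simple hypothesis, and to Haberman (1977), for nested log-linear models under growth conditions. Koehler (1986) treats goodness of fit for models whose estimates have closed form. For exponential families of dimension $d$, Portnoy (1988) obtains normality of linear functionals of the MLE when $d^2\ll N$. He also obtains the limit of the likelihood ratio for a simple hypothesis when $d^{3/2}\ll N$.

Larger dimensions have been reached in other settings. Sur, Chen and Candès (2019) study logistic regression with Gaussian covariates. Koltchinskii and Zhilova (2021) use an iterated bootstrap to estimate smooth functionals in normal models. Acharya, Daskalakis and Kamath (2015) and Kim, Neykov, Balakrishnan and Wasserman (2023) give tests of optimal order for independence and for certain regimes of conditional independence, respectively.

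Finite-sample validity is traditionally obtained by conditioning (Diaconis and Sturmfels, 1998). The required Markov bases are arbitrarily complicated already for three-way tables (De Loera and Onn, 2006). Barber and Janson (2022) condition on a perturbed MLE, with an error bound that deteriorates with the dimension. The split likelihood ratio of Wasserman, Ramdas and Balakrishnan (2020) is always valid, but does not in general attain the classical power.

Several of our ingredients are known. Splitting Poisson counts is classical; see Neufeld, Dharamshi, Gao and Witten (2024). Thinning by a fitted model is used for residual analysis by Schoenberg (2003) and for subsampling by Fithian and Hastie (2014). Iterating a transformation to approach a pivot recalls the prepivoting of Beran (1988). Monte Carlo calibration is due to Dwass (1957), and our lower bounds use the mixture method described by Ingster and Suslina (2003). To our knowledge, the feedback construction and its dimension-free analysis are new.

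### 2.3 Failure of the Adjusted $\chi^2$ Test

On a fixed face, the adjusted test is justified as the sample size grows. The approximation is not uniform in the size of the table.

**Example 2.1.** Consider the model $[12][13][23]$ for a $2\times I\times I$ table, $I\ge3$. Let $\mathcal F$ consist of the cells $(h,j,l)$ with $l\equiv j$ or $l\equiv j+1$ modulo $I$. This set is facial, since it is defined by zeros in one margin.

Put $z(h,j,j)=(-1)^h$ and $z(h,j,j+1)=-(-1)^h$. A vector on $\mathcal F$ with null margins has opposite values in the two layers, and alternates along the cycle in each layer. It is therefore a multiple of $z$. So there are $d=4I-1$ estimable parameters, and $r=1$.

Let $m^*$ vanish outside $\mathcal F$ and equal $2\lambda$ where $z=-1$. Among the cells with $z=1$, let it equal $\lambda$ on one half and $4\lambda$ on the other. Then $\sum z_i\log m^*_i=0$, so $m^*\in\overline M_0$. The expected sample size is $N=9I\lambda$.

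Suppose that $\log I\ll\lambda\ll I$, that is, $d\log d\ll N\ll d^2$. The relative errors $v_i=n_i/m_i^*-1$ tend to zero uniformly in probability. In particular, the observed facial set is $\mathcal F$ with probability tending to one. We have $\sum z_iv_i=O_p(\sqrt{I/\lambda})$, while $\sum z_iv_i^2$ has mean $I/(4\lambda)$ and variance $O(I/\lambda^2)$. Expanding the logarithm gives

$$
\sum z_i\log n_i=-(1+o_p(1))\frac{I}{8\lambda}.
$$

The extended MLE is $n+tz$, where $\sum z_i\log(n_i+tz_i)=0$. For $|t|\le1$, the derivative of this sum is $(1+o_p(1))\,9I/(4\lambda)$. Hence $t\to1/18$ in probability. Pearson's statistic and the likelihood ratio statistic both equal

$$
(1+o_p(1))\,t^2\sum_{i\in\mathcal F}\frac1{m_i^*}=(1+o_p(1))\frac{I}{144\lambda}\longrightarrow\infty .
$$

The adjusted test therefore rejects the true model with probability tending to one, although all estimable means diverge. ■

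## 3 Feedback Thinning

### 3.1 The Procedure

Choose integers $L\ge1$, $J\ge2$ and $B\ge1$, and set

$$
s=\frac1{3J^2L},\qquad q=\frac{J-1}{J^2},\qquad \delta=9JL|\mathcal I|e^{-L}.
$$

Assign each observation independently to one of $2+2JL$ *small batches*, with probability $s$ each, or to one of $J$ *large batches*, with probability $q$ each. These probabilities sum to at most one, and unassigned observations are discarded. The batches are independent Poisson tables with means $sm$ or $qm$. Below, to *stop* means to end the procedure without rejecting.

**Step 1 (pilot).** Let $a$ be the extended MLE of the first small batch and $\mathcal F$ its facial set. Cells outside $\mathcal F$ are ignored from now on. Put $\eta=30\,\sigma(a)\sqrt L$. Stop unless $\mathcal F\ne\emptyset$, $r\geq1$, and

$$
\Lambda(a)\,\eta\le1/8,\qquad \textstyle\sum_ia_i\le e^L. \tag{2}
$$

**Step 2 (check).** Let $n'$ be the second small batch. Compute $H$ with weights $a$, and put $t=\sqrt L/\sigma(a)$, so that $|tH_{ij}|\le\eta/30$. Stop unless, for all $i\in\mathcal F$ and both signs,

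$$
\sum_jn'_j\log(1\pm tH_{ij})\ge\pm t-14L. \tag{3}
$$

**Step 3 (feedback).** Put $w=e^{-2\eta}a$ and $\nu=(q/s)w$. The weights $a,w,\nu$ have the same projections, which we call $\Pi$ and $P$. Perform $J$ independent runs of Table 1, obtaining $R_1,\dots,R_J\in\mathcal V$. To *thin by $\theta$* is to keep each observation in cell $i$ independently with probability $\min\{1,\exp(-2\eta-\theta_i)\}$. Each $G$ is a fresh standard Gaussian vector of the Euclidean space $(\mathcal M,\|\cdot\|_w)$.

```
1   : θ = 0
2   : repeat 2L times
2.1 :     Y = an unused small batch, thinned by θ
2.2 :     θ = θ + Π(Y/w − 1) + G
3   : end
4   : Y = an unused large batch, thinned by θ
5   : return R = P(Y/ν)
```

Table 1: Pseudo-code for one run of feedback thinning.

Calibration uses a simulated process, which we define in the generality needed for the proofs. An *ideal run with parameters $(x_0,\varepsilon)$* is a Markov chain $x_0,\dots,x_{2L}$ in $\mathcal M$. At a state $x$, let $u$ be $x$ with each coordinate clipped to $[-\eta,\eta]$, and put $\rho=(1+\varepsilon)\exp(u)$. The next state is

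$$
x'=\Pi u-\Pi(Y/w-1)-G,\qquad Y\sim\mathrm{Poisson}(w\rho). \tag{4}
$$

At the last state, draw $Y\sim\mathrm{Poisson}(\nu\rho)$ and return $R=P(Y/\nu-u)$. A *reference run* is an ideal run with $x_0=0$ and $\varepsilon=0$. It involves no unknown quantities.

**Step 4 (calibration).** Let $b$ be the average output of $BJr$ independent reference runs, and compute

$$
U=\frac1J\sum_{j\ne k}(R_j-b,\,R_k-b)_\nu .
$$

Compute $U^{(1)},\dots,U^{(B)}$ by the same formula and with the same $b$, each from $J$ new reference runs. Reject if

$$
\frac{1+\#\{l:U^{(l)}\ge U\}}{B+1}\le\alpha-\delta .
$$

### 3.2 Preliminary Estimates

The first lemma passes from approximate margins to a bound on the log-means.

**Lemma 3.1.** *Let $w>0$ and $y\ge0$ be vectors on $\mathcal F$, and let $\eta>0$. Suppose that $\Lambda(w)\eta\le1/2$ and $\|\Pi_w(y/w-1)\|_\infty\le\eta/2$. Then $y$ has the same margins as $w\exp(x)$ for some $x\in\mathcal M$ with $\|x\|_\infty\le\eta$.*

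*Proof.* The map $x\mapsto\Pi_w(y/w-1)-\Pi_wg(x)$ sends $\{x\in\mathcal M:\|x\|_\infty\le\eta\}$ into itself, because $\eta/2+\Lambda(w)\eta^2\le\eta$. By Brouwer's theorem it has a fixed point. There $\Pi_w\exp(x)=\Pi_w(y/w)$, which is the equality of margins. ■

**Lemma 3.2.** *Let $w$ be positive on $\mathcal F$.*

*i. If $Y\sim\mathrm{Poisson}(w\rho)$ with $0\le\rho\le2$, and $\sigma(w)\sqrt L\le1$, then $\|\Pi_w(Y/w-\rho)\|_\infty\le3\sigma(w)\sqrt L$ with probability at least $1-2|\mathcal I|e^{-L}$.*

*ii. If $\|w'/w-1\|_\infty\le1/(2\Lambda(w))$, then $\Lambda(w')\le3\Lambda(w)$.*

*Proof.* For *i.*, the $i$-th coordinate is $X=\sum_jH_{ij}(Y_j-w_j\rho_j)$. With $t=\sqrt L/\sigma(w)$ we have $|tH_{ij}|\le1$, so (1) gives

$$
\log\mathbb Ee^{\pm tX}=\sum_jw_j\rho_j\,g(\pm tH_{ij})\le2t^2H_{ii}\le2L .
$$

Apply Markov's inequality and a union bound.

For *ii.*, let $h=w'/w$ and $v=\Pi_{w'}u$. The normal equations give $v=\Pi_w(hu)-\Pi_w((h-1)v)$. Hence $\|v\|_\infty\le\frac32\Lambda(w)\|u\|_\infty+\frac12\|v\|_\infty$. ■

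### 3.3 A Dimension-Free Smoothing Inequality

The noise in (4) depends on the state. The direct coupling of two Poisson tables bounds this dependence by a quantity that grows with $\dim\mathcal M$. The Gaussian term allows us to remove the dimension altogether.

**Lemma 3.3.** *Suppose $\sigma=\sigma(w)\le1$. For $0<\rho\le2$, let $\xi_\rho=\Pi_w(Y/w-\rho)+G$, where $Y\sim\mathrm{Poisson}(w\rho)$ is independent of $G$. Let $f:\mathcal M\to\mathbb R$ be either $1$-Lipschitz for $\|\cdot\|_w$, or measurable with values in $[0,1]$. Then*

$$
|\mathbb Ef(x+\xi_\rho)-\mathbb Ef(x'+\xi_{\rho'})|\le\|x-x'\|_w+\sigma\|\rho-\rho'\|_w, \tag{5}
$$

*and $\operatorname{Var}f(x+\xi_\rho)\le5$.*

*Proof.* In both cases $\operatorname{Var}f(x+G)\le1$ for every $x$. In the Lipschitz case this is the Gaussian Poincaré inequality. Put $F(x)=\mathbb Ef(x+G)$. Gaussian integration by parts gives $\nabla F(x)=\mathbb E[f(x+G)G]$, so $\|\nabla F\|_w\le1$. This accounts for the first term in (5).

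The coordinates $G_i=(G,k_i)_w$ have covariance matrix $H$, and

$$
F(x+k_i)=\mathbb E\big[f(x+G)\exp(G_i-H_{ii}/2)\big].
$$

For $v\in\mathbb R^{\mathcal F}$, it follows that

$$
\sum_iw_iv_i\big[F(x+k_i)-F(x)-(\nabla F(x),k_i)_w\big]=\mathbb E[f(x+G)Q], \tag{6}
$$

where $Q=\sum_iw_iv_i\big(\exp(G_i-H_{ii}/2)-1-G_i\big)$. This variable has mean zero, and

$$
\mathbb EQ^2=\sum_{p\ge2}\frac1{p!}\sum_{i,j}w_iv_i\,w_jv_j\,H_{ij}^p .
$$

Since $\Pi_w$ is a projection, $0\preceq H\preceq\operatorname{diag}(1/w)$. By Schur's theorem, the entrywise product of $\operatorname{diag}(1/w)-H$ and $(H_{ij}^{p-1})$ is positive semidefinite. Therefore

$$
(H_{ij}^p)\preceq\sigma^{2(p-1)}\operatorname{diag}(1/w),\qquad p\ge1. \tag{7}
$$

Thus $\mathbb EQ^2\le(e-2)\sigma^2\|v\|_w^2$. By the Cauchy–Schwarz inequality, (6) is at most $\sigma\|v\|_w$ in absolute value, for every $x$.

Let $X=\sum_i(Y_i-w_i\rho_i)k_i$, so that $\mathbb Ef(x+\xi_\rho)=\mathbb EF(x+X)$. The derivative of this expectation with respect to $\rho$, in the direction $v$, is the expectation of the left side of (6) evaluated at $x+X$. Differentiation is justified because $F$ has bounded gradient. Integrating from $\rho$ to $\rho'$ proves (5).

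Now omit the gradient term from (6). The series for $\mathbb EQ^2$ then starts at $p=1$, and (7) bounds it by $(e-1)\|v\|_w^2$. Maximizing over $v$ gives $\sum_iw_i(F(x+k_i)-F(x))^2\le e-1$. The Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18) states that

$$
\operatorname{Var}F(x+X)\le\sum_iw_i\rho_i\,\mathbb E\big(F(x+X+k_i)-F(x+X)\big)^2 .
$$

Hence $\operatorname{Var}f(x+\xi_\rho)\le1+2(e-1)\le5$. ■

### 3.4 The Level of the Test

Assume (2). We call $(x_0,\varepsilon)$ *admissible* if

$$
x_0\in\mathcal M,\qquad\|x_0\|_\infty\le\eta,\qquad\Lambda(a)\|\varepsilon\|_\infty\le1/8,\qquad\Pi(\varepsilon\exp(x_0))=0 .
$$

We write $\mathbb E_0$ for expectations in a reference run.

**Lemma 3.4.** *An ideal run with admissible parameters has the following properties.*

*i. With probability at least $1-8L|\mathcal I|e^{-L}$, all its states satisfy $\|x\|_\infty\le\eta$.*

*ii. If $\varepsilon=0$, the law of $x_{2L}$ is within $e^{-L}$ in total variation of its law in a reference run.*

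*iii. If $f$ is $1$-Lipschitz for $\|\cdot\|_w$, then $\operatorname{Var}f(x_{2L})\le6$ and*

$$
|\mathbb Ef(x_{2L})-\mathbb E_0f(x_{2L})|\le e^{-L}+6\eta\|\varepsilon\|_w .
$$

*Proof.* We have $|\rho-1|\le0.28$ and $\sigma(w)\sqrt L=e^\eta\eta/30\le\eta/25$. By admissibility, (4) can be written as

$$
x'=\Pi(1+u-\rho)-\xi_\rho=-\Pi g(u)-\Pi\big[\varepsilon(\exp(u)-\exp(x_0))\big]-\xi_\rho. \tag{8}
$$

Since $|\exp(u)-\exp(x_0)|\le3\eta$, the nonrandom part has supremum norm at most $\eta/8+3\eta/8=\eta/2$. Lemma 3.2 and the Gaussian tail bound give $\|\xi_\rho\|_\infty\le(3+\sqrt2)\sigma(w)\sqrt L<\eta/2$, except with probability $4|\mathcal I|e^{-L}$. Summing over the $2L$ rounds proves *i.*

Let $T_\varepsilon$ be the transition operator. Clipping is $1$-Lipschitz for $\|\cdot\|_w$. The maps $u\mapsto1+u-\rho$ and $u\mapsto\rho$ have Lipschitz constants at most $0.28$ and $1.28$. For either type of function $f$ in Lemma 3.3, that lemma applied to $f(-\,\cdot)$ shows that $T_\varepsilon f$ has Lipschitz constant at most

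$$
0.28+1.28\,\sigma(w)\le1/3 .
$$

By iteration and (2),

$$
|T_0^{2L}f(x_0)-T_0^{2L}f(0)|\le9^{-L}\|x_0\|_w\le9^{-L}e^{L/2}\le e^{-L}. \tag{9}
$$

Taking indicator functions proves *ii.*

Let $V_l$ be the supremum of $\operatorname{Var}f(x_l)$ over $1$-Lipschitz $f$. Conditioning on $x_l$ gives $V_{l+1}\le V_l/9+5$, so $V_l\le6$. For such $f$, (5) and (8) also give, at every state,

$$
|T_\varepsilon f-T_0f|\le3\eta\|\varepsilon\|_w+\sigma(w)e^\eta\|\varepsilon\|_w\le4\eta\|\varepsilon\|_w .
$$

Since $T_0^lf$ is $3^{-l}$-Lipschitz, the identity

$$
T_\varepsilon^{2L}-T_0^{2L}=\sum_{l=0}^{2L-1}T_\varepsilon^{2L-1-l}(T_\varepsilon-T_0)T_0^l
$$

yields $|T_\varepsilon^{2L}f-T_0^{2L}f|\le6\eta\|\varepsilon\|_w$. Together with (9), this proves *iii.* ■

**Lemma 3.5.** *Suppose that $sm=a\exp(x_0)(1+\varepsilon)$ on $\mathcal F$, with $(x_0,\varepsilon)$ admissible. A run of Table 1 can be coupled with an ideal run so that their final tables and outputs agree with probability at least $1-8L|\mathcal I|e^{-L}$.*

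*Proof.* Put $x=x_0-\theta\in\mathcal M$. As long as $\|x\|_\infty\le\eta$, we have $\theta\ge-2\eta$, so the thinning probabilities equal $\exp(-2\eta-\theta)$. The thinned batch then has mean $w\rho$ or $\nu\rho$, with $u=x$, and line 2.2 of Table 1 is exactly (4). At the last state $Pu=0$, so the outputs agree as well. Apply Lemma 3.4, part *i.* ■

**Theorem 3.6.** *For all $\mathcal M_0\subset\mathcal M_1$, all $L,J,B$ as in Section 3.1, and every $m\in\overline M_0$, the test rejects with probability at most $\alpha$.*

*Proof.* We may assume $\delta<\alpha$, since otherwise the test never rejects. Condition on a pilot that passes Step 1.

Suppose first that $\|\Pi(sm/a-1)\|_\infty>\eta/2$. Recall that $\Pi1=1$ and $t\eta/2=15L$. For some $i$ and some sign, the vector $h_j=\pm tH_{ij}$ therefore satisfies $\sum_jsm_jh_j<\pm t-15L$. Since

$$
\mathbb E\prod_j(1+h_j)^{n'_j}=\exp\Big(\sum_jsm_jh_j\Big),
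$$

Markov's inequality shows that (3) holds with probability at most $e^{-L}<\alpha$.

In the opposite case, Lemma 3.1 provides $x_0\in\mathcal M$, with $\|x_0\|_\infty\le\eta$, such that $a\exp(x_0)$ and the restriction of $sm$ to $\mathcal F$ have the same margins. Both vectors lie in the closure of $\exp(\mathcal M)$, so they are equal. Thus Lemma 3.5 applies with $\varepsilon=0$.

By Lemma 3.4, part *ii.*, the joint law of the $J$ final tables and outputs is within $J(8L|\mathcal I|+1)e^{-L}\le\delta$ in total variation of that of $J$ reference runs. For reference runs, $U,U^{(1)},\dots,U^{(B)}$ are exchangeable, and rejection has probability at most $\alpha-\delta$. ■

**Remarks.**

1. The proof does not use the form of $U$. Any statistic of the $J$ thinned large batches can be calibrated in the same way.
2. Under multinomial sampling of size $N$, draw $N'\sim\mathrm{Poisson}(N-N^{2/3})$. Stop if $N'>N$, and otherwise apply the test to $N'$ observations chosen at random. The rejection probability is at most that for a Poisson table, so the level is preserved. The same can be done within each stratum of a product-multinomial design whose sampling subspace lies in $\mathcal M_0$.

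## 4 The Power of the Test

We now consider a sequence of problems in which everything except $\alpha\in(0,1)$ may vary. Let $m^*$ be the fit of the true mean $m$, let $\mathcal F$ be its support, and suppose $r\ge1$. On $\mathcal F$, write

$$
m=m^*(1+\varepsilon),\qquad \omega=\sum_{i\in\mathcal F}\frac{(m_i-m_i^*)^2}{m_i^*},
$$

and assume that $\log m$ belongs to the restriction of $\mathcal M_1$. The quantities $\sigma,\tau,\Lambda$ are evaluated at $m^*$ unless an argument is shown.

**Theorem 4.1.** *Assume that*

*(C1) $J\to\infty$, $B\to\infty$, $\delta\to0$ and $\sum_im_i\le e^L$;*

*(C2) $J^2\Lambda\sigma L^{3/2}\to0$ and $J\tau^4/r\to0$;*

*(C3) $\Lambda\|\varepsilon\|_\infty\le1/24$, and either $\mathcal M_1=\mathbb R^{\mathcal I}$ or $\|\varepsilon\|_\infty\to0$.*

*Then*

$$
\mathbb P(\text{reject})-\mathbb P\big(\chi^2_r(\omega)>\chi^2_{r,1-\alpha}\big)\longrightarrow0,
$$

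*where $\chi^2_r(\omega)$ is a noncentral $\chi^2$ variable and $\chi^2_{r,1-\alpha}$ is the central quantile.*

*Proof.* **The preliminary steps succeed.** Put $\eta^*=6\sigma(sm^*)\sqrt L=O(\sigma JL)$, so that $\Lambda\eta^*\to0$. Apply Lemmas 3.2 and 3.1 to the pilot, with weights $sm^*$, noting that $\Pi_{m^*}\varepsilon=0$. With probability tending to one, the pilot has the same margins as $sm^*\exp(-x_0)$ for some $x_0\in\mathcal M$ with $\|x_0\|_\infty\le\eta^*$. Extended by zero, this vector lies in $\overline M_0$, so it equals $a$.

On this event the pilot's facial set is $\mathcal F$. Moreover, $\sigma(a)\sim\sigma(sm^*)$ and $\Lambda(a)\le3\Lambda$. Hence (2) eventually holds, and

$$
\eta\to0,\qquad\eta^2q/s=O(\sigma^2J^3L^3)\to0,\qquad\nu=(1+o(1))\,m^*/J\ \text{ uniformly}. \tag{10}
$$

The pair $(x_0,\varepsilon)$ is admissible, because $\varepsilon\exp(x_0)=s(m-m^*)/a$ and $m,m^*$ have the same margins. For the same reason, eventually

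$$
\|\Pi(sm/a-1)\|_\infty=\|x_0+\Pi g(x_0)\|_\infty\le7\sigma(a)\sqrt L .
$$

For $h_j=\pm tH_{ij}$, apply Markov's inequality to $\prod_j(1+h_j)^{-n'_j}$. Except with probability $e^{-L}$,

$$
\sum_jn_j'\log(1+h_j)\ge\sum_jsm_j(h_j-2h_j^2)-L\ge\pm t-7L-4L-L,
$$

where we used $sm\le2a$ and (1). Thus (3) holds with probability tending to one.

From now on we fix any sequence of pilots with these properties. By Lemma 3.5 we may replace the actual runs by ideal runs. Norms and covariance operators on $\mathcal V$ refer to $(\cdot,\cdot)_\nu$.

**Decomposition of one output.** Let $u$ and $\rho$ correspond to the last state. Using one Poisson process per cell, couple the final table $Y$ with $Y^0\sim\mathrm{Poisson}(\nu)$. Given $u$, the coordinates of $Y-Y^0$ are independent, with means $\nu(\rho-1)$ and variances $\nu|\rho-1|$. Then

$$
R=\beta+Z+W_1+W_2+W_3,
$$

where

$$
\beta=P(\varepsilon\exp(x_0)),\qquad Z=P(Y^0/\nu-1),\qquad W_1=P\big((Y-Y^0)/\nu-\rho+1\big),
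$$

$$
W_2=Pg(u),\qquad W_3=P\big[\varepsilon(\exp(u)-\exp(x_0))\big].
$$

The vector $Z$ has mean zero and identity covariance.

By (10), $J\|\varepsilon\|_\nu^2=(1+o(1))\omega$. The vector $\varepsilon\exp(x_0)$ is orthogonal to $\mathcal M$. Its distance from the restriction of $\mathcal M_1$ is $o(1)\|\varepsilon\|_\nu$. This is trivial in the saturated case, and otherwise follows by comparison with $\log(1+\varepsilon)$, which lies in that restriction. Hence $J\|\beta\|^2=(1+o(1))\omega$.

We bound the three remainders, writing $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

The vector $W_1$ has mean zero and covariance $P\operatorname{diag}(\mathbb E|\rho-1|)P$. We have $|\rho-1|\le2\eta+2|\varepsilon|$, and the $i$-th diagonal entry of $P$ is at most $\nu_i\tau(\nu)^2$. Therefore

$$
\|\operatorname{Cov}W_1\|_{\rm HS}\le2\eta\sqrt r+2\tau(\nu)\|\varepsilon\|_\nu\le2\eta\sqrt r+3\tau\sqrt\omega .
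$$

For a unit vector $v\in\mathcal V$, the variable $(v,W_2)_\nu$ is a function of $x_{2L}$ with Lipschitz constant at most $2\eta\sqrt{q/s}$ for $\|\cdot\|_w$. Lemma 3.4, part *iii.*, gives

$$
\|\operatorname{Cov}W_2\|_{\rm HS}\le24\eta^2(q/s)\sqrt r,\qquad\|\mathbb EW_2-\mathbb E_0W_2\|\le2\eta\sqrt{q/s}\,e^{-L}+12\eta^2\|\varepsilon\|_\nu .
$$

Finally, $\|W_3\|\le3\eta\|\varepsilon\|_\nu$.

Put $\gamma=\sqrt r+\omega$. Since $\tau^2=o(\sqrt r)$ and $Je^{-L}\to0$, these bounds and (10) show that $R=\mathbb ER+Z+W$ for a centered vector $W$, with

$$
\|\operatorname{Cov}W\|_{\rm HS}=o(\gamma),\qquad\sqrt J\,\|\mathbb ER-\mathbb E_0R-\beta\|=o(1+\sqrt\omega). \tag{11}
$$

**Reduction of the statistic.** For a reference run, (11) implies that $\operatorname{Cov}R$ has trace $O(r)$. Thus $J\,\mathbb E\|b-\mathbb E_0R\|^2=O(1/B)$. We may therefore condition on values of $b$ for which $\sqrt J\,\|b-\mathbb E_0R\|\to0$. Then $\beta'=\mathbb ER-b$ satisfies $J\|\beta'\|^2=\omega+o(1+\omega)$.

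Expand $U$ using $R_j-b=\beta'+Z_j+W_j$. The terms pairing $\beta'$ with the $W_j$ are centered, with total variance at most $4J\|\beta'\|^2\|\operatorname{Cov}W\|_{\rm HS}=o(\gamma^2)$. The other terms involving a $W_j$ are centered, and uncorrelated for distinct unordered pairs of runs. Their total variance is at most a constant times

$$
\operatorname{tr}\operatorname{Cov}W+\|\operatorname{Cov}W\|_{\rm HS}^2\le\sqrt r\,o(\gamma)+o(\gamma^2)=o(\gamma^2).
$$

Consequently,

$$
U=J\|\beta'\|^2+2\sum_j(\beta',Z_j)_\nu+\frac1J\sum_{j\ne k}(Z_j,Z_k)_\nu+o_p(\gamma). \tag{12}
$$

The linear term has variance $O(1+\omega)$, and the quadratic term has variance at most $2r$. The reference statistics satisfy (12) with $\omega=0$.

**The limit.** For $v\in\mathcal V$, the cumulant of order $p\ge2$ of $(v,Z)_\nu$ is $\sum_i\nu_iv_i^p$. Let $C_{ij}$ be the analogue of $H_{ij}$ for $\mathcal V$ and the weights $\nu$. Then $|C_{ij}|\le\tau(\nu)^2=O(J\tau^2)$ and $\sum_i\nu_iC_{ii}=\sum_{i,j}\nu_i\nu_jC_{ij}^2=r$. It follows that

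$$
\mathbb E\|Z\|^4=r^2+2r+\sum_i\nu_iC_{ii}^2=O(r^2+J\tau^2r),
$$

$$
\mathbb E(Z_1,Z_2)_\nu^4=3\,\mathbb E\|Z\|^4+3\sum_i\nu_iC_{ii}^2+\sum_{i,j}\nu_i\nu_jC_{ij}^4=O(r^2+J^2\tau^4r). \tag{13}
$$

Passing to subsequences, it suffices to treat three cases.

If $\omega/\sqrt r\to\infty$, then $U/\omega\to1$ in probability, while each reference statistic is $O_p(\sqrt r)$. Both probabilities in the theorem tend to one.

If $r$ is constant and $\omega\to\omega_\infty<\infty$, then $\tau\to0$. The cumulants of order $p\ge3$ of $J^{-1/2}\sum_jZ_j$ are $O(\tau^{p-2})$, so this vector is asymptotically standard Gaussian. The bound on $\mathbb E\|Z\|^4$ gives $J^{-1}\sum_j\|Z_j\|^2\to r$ in probability. By (12), $U+r$ converges in law to $\chi_r^2(\omega_\infty)$.

If $r\to\infty$ and $\omega/\sqrt{2r}\to c<\infty$, we use Theorem 1 of Hall (1984). It concerns a symmetric kernel $h$, possibly depending on $J$, with $\mathbb E[h(Z_1,Z_2)\mid Z_1]=0$. Put $\tilde h(x,y)=\mathbb E[h(Z_1,x)h(Z_1,y)]$. The theorem states that $\sum_{j<k}h(Z_j,Z_k)$ is asymptotically normal, with variance $J^2\mathbb Eh^2/2$, if

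$$
(\mathbb E\tilde h^2+J^{-1}\mathbb Eh^4)/(\mathbb Eh^2)^2\to0 .
$$

The law of $Z_j$ may vary as well, since $Z_j$ can be written as a function of a uniform variable. For the inner product kernel, $\tilde h=h$ and $\mathbb Eh^2=r$, so the condition follows from (13) and (C2). Thus $U/\sqrt{2r}$ converges in law to $N(c,1)$, as does $(\chi^2_r(\omega)-r)/\sqrt{2r}$.

In the last two cases the reference statistics have the corresponding limit with $\omega=0$. Since $B\to\infty$ and $\delta\to0$, the simulated critical value converges, on the same scale, to the upper $\alpha$-quantile of that limit. This completes the proof. ■

**Remark.** The multinomial version stops for lack of observations with probability tending to zero as $N\to\infty$, and it multiplies $\omega$ by $1+o(1)$. It therefore has the same asymptotic power.

**Example 4.2.** In Example 2.1 the projection is

$$
\Pi_{m^*}u=u-\frac{z}{m^*}\cdot\frac{\sum_iz_iu_i}{\sum_i1/m_i^*},
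$$

so $\Lambda\le3$. Also $\sigma^2\le\tau^2=1/\lambda$. Theorem 4.1 applies, with a slowly growing $J$, throughout $\log^3I\ll\lambda\ll I$. In this range our test has the power of a $\chi^2_1$ test, while the adjusted $\chi^2$ test has size tending to one.

Some logarithmic requirement is unavoidable. Take $\lambda=(\log I)/6$ and $m=m^*+z$. Then $\|\varepsilon\|_\infty\to0$ and $\omega=9I/(4\lambda)\to\infty$. Let $S=\sum z_i\log m_i>0$. Multiplying the mean of any one of the $2I$ cells with $z_i=1$ by $e^{-S}$ produces a null distribution. Since eventually $m_i\le5\lambda$, the uniform mixture of these distributions has $\chi^2$ divergence at most $e^{5\lambda}/(2I)\to0$ from the alternative. Every level $\alpha$ test therefore has power at most $\alpha+o(1)$. So no test allows the exponent of $L$ in (C2) to be lowered below $1/2$. ■

## 5 Hierarchical Models

Let $\mathcal I$ be a complete table on $K$ variables, each with at least two levels. For a simplicial complex $\Delta$, the subspace $\mathcal M_\Delta$ is spanned by the functions that depend only on the variables in one face of $\Delta$. We show that $\Lambda$ is bounded independently of the numbers of levels, whether or not $\Delta$ is decomposable.

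**Lemma 5.1.** *Let $\mathcal M=\mathcal M_\Delta$ have dimension $d$, and let $\max w/\min w\le C_0$. Then $\sigma(w)^2\le C_0d/\sum_iw_i$, and $\Lambda(w)$ is at most a constant $\Lambda_0$ depending only on $K$ and $C_0$.*

*Proof.* For constant weights, symmetry gives $H_{ii}=d/\sum_iw_i$. The first claim follows by monotonicity.

Let $\|u\|_\infty\le1$ and $v=\Pi_wu$. For a set $S$ of variables, let $|f|_S$ be the largest unweighted root mean square of $f$ over the slices obtained by fixing the variables in $S$. Let $A_D$ denote unweighted averaging over the variables in $D$. Write $v=v'+v''$, where

$$
v'=\prod_{k\in S}(1-A_{\{k\}})\,v .
$$

By Jensen's inequality, $|A_Dv|_S\le|v|_{S\setminus D}$ for $D\subseteq S$. Expanding the product gives

$$
|v''|_S\le\sum_{\emptyset\ne D\subseteq S}|v|_{S\setminus D}.
$$

The product annihilates every term of $v$ whose face does not contain $S$. Hence $v'$, multiplied by the indicator of any $S$-slice, still belongs to $\mathcal M_\Delta$. The normal equations then give $\sum_iw_iv_i'(u_i-v''_i-v'_i)=0$ on each slice. By the Cauchy–Schwarz inequality, $|v'|_S\le\sqrt{C_0}\,(1+|v''|_S)$. Therefore

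$$
|v|_S\le\sqrt{C_0}+(1+\sqrt{C_0})\sum_{\emptyset\ne D\subseteq S}|v|_{S\setminus D}.
$$

Induction on $|S|$, starting from the empty set, bounds every $|v|_S$ in terms of $K$ and $C_0$. When $S$ contains all the variables, $|v|_S=\|v\|_\infty$. ■

Fix $K$ and $C_0>1$. Given a nominal sample size $N$, call $m$ *regular* if its total lies between $N/2$ and $2N$, and its fit $m^*$ is positive and satisfies

$$
\max m^*/\min m^*\le C_0,\qquad\|m/m^*-1\|_\infty\le1/(24\Lambda_0).
$$

Let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 5.2.** *Let $\mathcal M_0\subset\mathcal M_1$ be hierarchical models on $K$ variables that contain all main effects. Let their dimensions be $d_0<d_1$, put $r=d_1-d_0$, and suppose that*

$$
N\gg d_0\log^3d_0,\qquad N\gg d_1/\sqrt r. \tag{14}
$$

*The parameters $L,J,B$ can be chosen from $N$ and the two models alone so that the following hold.*

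*i. The conclusion of Theorem 4.1 holds for every sequence of regular $m$ in the larger model with $\|m/m^*-1\|_\infty\to0$. For goodness of fit it holds for every sequence of regular $m$, and the second condition in (14) is equivalent to $N\gg\sqrt{|\mathcal I|}$.*

*ii. Consider goodness of fit under Poisson sampling, with all numbers of levels tending to infinity, and fix $c>0$. The infimum of the power of our test over regular $m$ with $\omega\ge c\sqrt{2r}$ tends to $\Phi(c-z_\alpha)$. For any sequence of level $\alpha$ tests, this infimum is at most $\Phi(c-z_\alpha)+o(1)$.*

*Proof.* Eventually $|\mathcal I|\le d_0^K\le N^K$. Take $L=\lceil(K+2)\log N\rceil$. The first condition in (14) implies $d_0L^3/N\to0$. Let $B=J\to\infty$ so slowly that

$$
J^4d_0L^3/N\to0,\qquad Jd_1^2/(N^2r)\to0 .
$$

Lemma 5.1, applied to both models, verifies (C1)–(C3). For goodness of fit, the interaction of all $K$ variables is absent from $\mathcal M_0$, so $2^{-K}|\mathcal I|\le r\le|\mathcal I|$. This proves *i.* Since the sequence of means is arbitrary, it also shows that the infimum in *ii.* is at least $\Phi(c-z_\alpha)-o(1)$ for our test.

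For the converse, note that now $d_0=o(|\mathcal I|)$. Fix $c'>c$. Let $m^\circ=N/|\mathcal I|$ be the uniform mean, and define $\zeta$ and $\kappa$ by

$$
\zeta^2=m^\circ\kappa^2=c'\sqrt{2/|\mathcal I|}.
$$

Then $\kappa\to0$. Put $m=m^\circ(1+\varphi)$, where the $\varphi_i=\pm\kappa$ have independent fair signs.

By Lemmas 3.1 and 5.1, the fit of $m$ is $m^\circ\exp(x)$ with $\|x\|_\infty=O(\kappa)$, so $m$ is eventually regular. From $x=\Pi\varphi-\Pi g(x)$ we get $\|x\|_{m^\circ}=O(\|\Pi\varphi\|_{m^\circ})$. Also $\mathbb E\|\Pi\varphi\|_{m^\circ}^2=\zeta^2d_0$. Hence

$$
\omega=(1+o_p(1))\,\zeta^2|\mathcal I|=(1+o_p(1))\,c'\sqrt{2r}.
$$

Thus $m$ belongs to the class in *ii.* with probability tending to one.

The likelihood ratio of the mixture to the uniform null is $\prod_i(1+\ell_i)$, where

$$
1+\ell_i=\tfrac12\sum_\pm(1\pm\kappa)^{n_i}e^{\mp m^\circ\kappa}.
$$

Under the null, the $\ell_i$ are independent, identically distributed and centered. For $p\le4$, let $S_j$ be the $j$-th elementary symmetric polynomial in $p$ independent fair signs. The Poisson generating function gives

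$$
\mathbb E(1+\ell_i)^p=\mathbb E\exp\big(\zeta^2(S_2+\kappa S_3+\kappa^2S_4)\big)=1+\frac{\zeta^4}2\left[\binom p2+\kappa^2\binom p3+\kappa^4\binom p4\right]+O(\zeta^6).
$$

Taking differences in $p$, we obtain $\sum_i\mathbb E\ell_i^2\to c'^2$ and $\sum_i\mathbb E\ell_i^4=O(\kappa^4+\zeta^2)\to0$. By Lyapunov's theorem and a second-order expansion, the log-likelihood ratio converges in law to $N(-c'^2/2,c'^2)$.

The Neyman–Pearson lemma and Le Cam's third lemma now bound the power of any level $\alpha$ test against the mixture by $\Phi(c'-z_\alpha)+o(1)$. Letting $c'$ decrease to $c$ proves *ii.* ■

**Example 5.3.** Consider the model $[12][13][23]$ for an $I\times I\times I$ table, where $d_0\sim3I^2$. Theorem 5.2 applies to regular tables as soon as $N\gg I^2\log^3I$. At the lower end of this range, almost all of the $I^3$ cells are empty. The requirement is within a factor $\log^2I$ of the sample size needed for the MLE to exist, since a uniform table with $N\le I^2\log I$ has a null margin with probability tending to one. The converse in part *ii.* uses only the uniform null distribution, so not knowing the roughly $3I^2$ parameters costs nothing in asymptotic minimax power. ■

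## References

Acharya, J., C. Daskalakis, and G. Kamath (2015). Optimal testing for properties of distributions. *Advances in Neural Information Processing Systems 28*.

Barber, R. F. and L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *The Annals of Statistics 50*.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *Journal of the American Statistical Association 83*.

De Loera, J. and S. Onn (2006). Markov bases of three-way tables are arbitrarily complicated. *Journal of Symbolic Computation 41*.

Diaconis, P. and B. Sturmfels (1998). Algebraic algorithms for sampling from conditional distributions. *The Annals of Statistics 26*.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. *The Annals of Mathematical Statistics 28*.

Fienberg, S. E. and A. Rinaldo (2012). Maximum likelihood estimation in log-linear models. *The Annals of Statistics 40*.

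Fithian, W. and T. Hastie (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. *The Annals of Statistics 42*.

Haberman, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. *The Annals of Statistics 5*.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis 14*.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kim, I., M. Neykov, S. Balakrishnan, and L. Wasserman (2023). Conditional independence testing for discrete distributions: beyond $\chi^2$- and $G$-tests. arXiv:2308.05373.

Koehler, K. J. (1986). Goodness-of-fit tests for log-linear models in sparse contingency tables. *Journal of the American Statistical Association 81*.

Koltchinskii, V. and M. Zhilova (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *The Annals of Statistics 49*.

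Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Morris, C. (1975). Central limit theorems for multinomial sums. *The Annals of Statistics 3*.

Neufeld, A., A. Dharamshi, L. L. Gao, and D. Witten (2024). Data thinning for convolution-closed distributions. *Journal of Machine Learning Research 25*.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics 16*.

Rinaldo, A. (2006). Computing maximum likelihood estimates in log-linear models. Technical report, Department of Statistics, Carnegie Mellon University.

Schoenberg, F. P. (2003). Multidimensional residual analysis of point process models for earthquake occurrences. *Journal of the American Statistical Association 98*.

Sur, P., Y. Chen, and E. J. Candès (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probability Theory and Related Fields 175*.

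Wasserman, L., A. Ramdas, and S. Balakrishnan (2020). Universal inference. *Proceedings of the National Academy of Sciences 117*.
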